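\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sd}{\mathcal{S}_d}

\title{A short proof of the boundary asymptotics\\ of Bernstein estimators on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

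\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
In this paper, we give a short proof of the formula of \citet{O22} for the variance of the Bernstein density estimator near a face, of any dimension, of the $d$-dimensional simplex. The original argument relies on a mixed Poisson--normal approximation of the multinomial distribution and on a local limit theorem. We use neither. Parseval's identity writes the sum of the squared weights as the integral of a nonnegative function, and one application of dominated convergence yields the Bessel and Gaussian factors together. We also prove the three companion theorems, on the bias of the density estimator and on the bias and variance of the distribution function estimator.}

\section{Introduction}\label{sec:intro}

Let $\Sd:=\{\bb{x}\in[0,1]^d:\|\bb{x}\|\le1\}$ be the unit simplex, where $\|\cdot\|$ always denotes the $\ell^1$ norm. For $\bb{x}\in\Sd$, put $x_0:=1-\|\bb{x}\|$. The $\mathrm{Multinomial}(m,\bb{x})$ distribution has the mass function
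\[
P_{\bb{k},m}(\bb{x}):=m!\prod_{i=0}^d\frac{x_i^{k_i}}{k_i!},
\qquad \bb{k}\in\N_0^d,\quad k_0:=m-\|\bb{k}\|\ge0 .
\]
Consider independent observations $\bb{X}_1,\dots,\bb{X}_n$ in $\Sd$, with common cumulative distribution function (c.d.f.) $F$ and empirical c.d.f.\ $F_n$. Smoothing $F_n$ with the multinomial weights gives the Bernstein c.d.f.\ estimator
\[
F^{\star}_{n,m}(\bb{x}):=\sum_{\|\bb{k}\|\le m}F_n(\bb{k}/m)\,P_{\bb{k},m}(\bb{x}).
\]
When the observations have a density $f$, smoothing their histogram on the cells $C_{\bb{k}}:=\prod_{i=1}^d(\frac{k_i}{m},\frac{k_i+1}{m}]$ gives the Bernstein density estimator
\[
\widetilde f_{n,m}(\bb{x}):=\frac{m^d}{n}\sum_{j=1}^n\ \sum_{\|\bb{k}\|\le m-1}\ind_{\{\bb{X}_j\in C_{\bb{k}}\}}\,P_{\bb{k},m-1}(\bb{x}).
\]
We study these estimators at points having $r$ fixed positive coordinates and $d-r$ coordinates of size $\OO(m^{-1})$, that is, near a face of dimension $r$.

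\section{Review of the literature and motivation}\label{sec:review}

The density estimator is due to \citet{V75} for $d=1$ and to \citet{T94} for $d=2$. Both found that its variance is of larger order on the boundary than in the interior. For $d=1$, \citet{L12} treated both estimators at the points $\lambda/m$, using a Poisson approximation, and expressed their variances through modified Bessel functions. \citet{O21a} treated interior points in every dimension by means of a local limit theorem for the multinomial distribution; see also \citet[Section~3.1]{O21b}. \citet{O22} then obtained the expansions near faces of every dimension. More recently, \citet{LOF26} studied the analogous c.d.f.\ estimator on the orthant, whose weights are products of Poisson probabilities.

The main result of \citet{O22} is his Theorem~2, which identifies the leading term, of order $n^{-1}m^{d-r/2}$, in the variance of $\widetilde f_{n,m}$. We know of no other proof of it for general $d$. The difficulty is the sum $\sum_{\bb{k}}P^2_{\bb{k},m-1}(\bb{x})$, which does not factor over the coordinates. Ouimet replaces the weights by a product of Poisson probabilities and a Gaussian density, using a total variation theorem of \citet{A76}. He then imports two estimates from \citet{O21a}, for the sums of the squares and of the cubes of the weights, both of which rest on the local limit theorem. This route also needs a further estimate when $r\ge1$: in the proof of Lemma~5 of \citet{O22}, an error $\OO(m^{-1/2})$ is kept unchanged after the sum is multiplied by $m^{r/2}$.

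Our tools are classical. For $d=1$, \citet{GI14} applied Parseval's identity to the sum of the squared Bernstein polynomials in order to study its convexity. Integral representations of that sum and of its Poisson analogue are given by \citet{R14}. These two papers are the closest precedents for our starting point. Fourier integrals also lead to the Bessel function bounds of \citet{MR07}. Rescaling a characteristic function under the integral sign is the usual way to prove local limit theorems; see \citet[Section~XV.5]{F71}. Writing the mean of the density estimator through a count plus uniform noise is a known device, used for $d=1$ by \citet{Fa26}, for example. For the c.d.f.\ estimator we use the expected value of the discrete Tanaka formula; see \citet{SS09} for formulas of this kind.

\section{Contribution, outline and notation}

\subsection{Contribution}

Our contribution is a proof of the main theorem in which no individual multinomial probability is approximated. The variance is controlled by two numbers: the sum of the squared weights and the largest weight. The first equals, and the second is bounded by, the integral of a power of the \emph{modulus} of the characteristic function. This modulus is explicit, and the inequality $1-\cos t\ge2t^2/\pi^2$ dominates both integrands on the whole domain of integration. The total variation theorem, the local limit theorem, the separation of bulk and tails, and the sum of cubes all become unnecessary.

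The complete proof of the main theorem consists of the opening of Section~\ref{sec:proofs.f}, Section~\ref{sec:proof.main} and Lemma~\ref{lem:key}. The same lemma, summed over time, gives the variance of the c.d.f.\ estimator. The two biases follow from Taylor's formula at a fixed point of the face, without concentration inequalities. Theorems~\ref{thm:1}--\ref{thm:4} below are those of \citet{O22}, with the same numbering and the same orders of error. No result from the papers reviewed above is assumed.

\subsection{Outline}

Sections~\ref{sec:results.f} and~\ref{sec:results.F} contain the statements for the density and c.d.f.\ estimators, and Sections~\ref{sec:proofs.f} and~\ref{sec:proofs.F} contain their proofs. Three lemmas are proved in Appendix~\ref{sec:lemmas}.

\subsection{Notation}

Fix $\JJ\subseteq[d]:=\{1,\dots,d\}$, and let $\KK:=[d]\setminus\JJ$ and $r:=|\KK|$. The estimators are always evaluated at
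\begin{equation}\label{eq:x}
\bb{x}=\bb{a}+\bb{\lambda}/m\in\Sd,\qquad\text{where}\quad
\begin{cases}
a_i=0,\ \lambda_i\ge0, & i\in\JJ,\\
a_i\in(0,1),\ \lambda_i=0, & i\in\KK,
\end{cases}
\end{equation}
with $\bb{a}$ and $\bb{\lambda}$ independent of $m$. We put $a_0:=1-\|\bb{a}\|$ and
\[
\varepsilon:=m^{-1}\ \text{ if }\JJ=[d],\qquad \varepsilon:=m^{-1/2}\ \text{ otherwise}.
\]
In both cases, $x_i/m=\OO(\varepsilon^2)$ for all $i\in[d]$. The symbols $\OO$ and $\oo$ refer to $m\to\infty$. They may depend on $d$, $f$, $F$, $\bb{a}$ and $\bb{\lambda}$, but not on $n$; see also Remarks~\ref{rem:rate} and~\ref{rem:uniform}. Sums over $i$ or $j$ run over $[d]$ unless a range is shown. We write $\delta_{ij}$ for the Kronecker symbol and $\partial_i$, $\partial_{ij}$ for partial derivatives.

The modified Bessel functions are $I_\nu(z):=\sum_{k\ge0}(z/2)^{2k+\nu}/(k!\,(k+\nu)!)$ for $\nu\in\{0,1\}$. Termwise differentiation gives $I_0'=I_1$ and $(zI_1(z))'=zI_0(z)$. Integrating the power series of $e^{2s\cos t}$ termwise gives the familiar formula
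\begin{equation}\label{eq:h}
h(s):=e^{-2s}I_0(2s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2s(1-\cos t)}\,\rd t .
\end{equation}
Finally, when $a_0>0$, let $\psi(\bb{a}):=\big[(4\pi)^r a_0\prod_{i\in\KK}a_i\big]^{-1/2}$. Empty products equal $1$.

\section{Results for the density estimator $\widetilde f_{n,m}$}\label{sec:results.f}

The density $f$ is zero outside $\Sd$. The standing assumption of this section is:
\begin{equation}\label{eq:ass.f}
\text{$a_0>0$, and $f$ agrees on $\Sd$ with a $C^2$ function defined on a neighborhood of $\Sd$.}
\end{equation}
Derivatives of $f$ at boundary points are those of this $C^2$ function.

\begin{remark}\label{rem:a0}
The condition $a_0>0$ is implicit in \citet{O22}. Without it, the constant in Theorem~\ref{thm:2} is undefined and Theorem~\ref{thm:1} is false. For example, take $d=2$, $f\equiv2$ on $\mathcal{S}_2$ and $\bb{x}=(\frac12,\frac12)$. Exactly half of each cell of positive weight lies in $\mathcal{S}_2$, so the bias is $-1$ for all $m$.
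\end{remark}

We begin with the bias.

\begin{theorem}[Bias of the density estimator]\label{thm:1}
Under \eqref{eq:x} and \eqref{eq:ass.f},
\[
\Bias(\widetilde f_{n,m}(\bb{x}))=m^{-1}b_1+m^{-2}b_2+\oo\big(m^{-2}+m^{-1}\ind_{\{\JJ\ne[d]\}}\big),
\]
where
\begin{align*}
b_1&:=\sum_i(\tfrac12-a_i)\,\partial_if(\bb{a})+\frac12\sum_{i,j}(a_i\delta_{ij}-a_ia_j)\,\partial_{ij}f(\bb{a}),\\
b_2&:=-\sum_i\lambda_i\,\partial_if(\bb{a})+\sum_i(\tfrac16+\lambda_i)\,\partial_{ii}f(\bb{a})+\sum_{i\ne j}(\tfrac18+\tfrac{\lambda_j}{2})\,\partial_{ij}f(\bb{a}).
\end{align*}
\end{theorem}

The main theorem concerns the variance.

\begin{theorem}[Variance of the density estimator]\label{thm:2}
Under \eqref{eq:x} and \eqref{eq:ass.f},
\[
\Var(\widetilde f_{n,m}(\bb{x}))=n^{-1}m^{(d+|\JJ|)/2}\big\{v+\OO(m^{-1})+\oo(1)\ind_{\{\JJ\ne[d]\}}\big\},
\]
where
\[
v:=f(\bb{a})\,\psi(\bb{a})\prod_{i\in\JJ}e^{-2\lambda_i}I_0(2\lambda_i).
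\]
\end{theorem}

Adding the squared bias to the variance gives the mean squared error.

\begin{corollary}[Mean squared error of the density estimator]
Under \eqref{eq:x} and \eqref{eq:ass.f},
\[
\mathrm{MSE}(\widetilde f_{n,m}(\bb{x}))=n^{-1}m^{(d+|\JJ|)/2}\{v+\oo(1)\}+m^{-2}\{b_1^2+\oo(1)\},
\]
and both $\oo(1)$ terms are $\OO(m^{-1})$ when $\JJ=[d]$.
\end{corollary}

\section{Results for the c.d.f.\ estimator $F^{\star}_{n,m}$}\label{sec:results.F}

Here $a_0=0$ is allowed, and the standing assumption is:
\begin{equation}\label{eq:ass.F}
\text{$F$ is of class $C^3$ on $\Sd$, and $F(\bb{y})=0$ whenever $y_i=0$ for some $i\in[d]$.}
\end{equation}
The second condition says that the coordinate hyperplanes carry no mass; \citet{O22} uses it as well. It implies that $F^{\star}_{n,m}(\bb{x})=F(\bb{x})=0$ almost surely if $x_i=0$ for some $i\in[d]$, since only indices with $k_i=0$ then have positive weight.

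\begin{theorem}[Bias of the c.d.f.\ estimator]\label{thm:3}
Under \eqref{eq:x} and \eqref{eq:ass.F},
\begin{align*}
\Bias(F^{\star}_{n,m}(\bb{x}))
&=\frac1{2m}\sum_{i,j}(a_i\delta_{ij}-a_ia_j)\,\partial_{ij}F(\bb{a})+\frac1{2m^2}\sum_i\lambda_i\,\partial_{ii}F(\bb{0})\\
&\quad+\OO(m^{-3})+\oo(m^{-3/2})\ind_{\{\JJ\ne[d]\}}.
\end{align*}
\end{theorem}

The variance involves both Bessel functions.

\begin{theorem}[Variance of the c.d.f.\ estimator]\label{thm:4}
Under \eqref{eq:x} and \eqref{eq:ass.F},
\[
n\Var(F^{\star}_{n,m}(\bb{x}))=F(\bb{x})(1-F(\bb{x}))\ind_{\{\JJ=\emptyset\}}+m^{-1}V+\OO(m^{-2})+\oo(m^{-1/2})\ind_{\{\JJ\ne[d]\}},
\]
where
\[
V:=\sum_{i\in\JJ}\partial_iF(\bb{a})\,\lambda_i\big\{1-e^{-2\lambda_i}(I_0(2\lambda_i)+I_1(2\lambda_i))\big\}
-\sum_{i\in\KK}\partial_iF(\bb{a})\sqrt{\frac{m\,a_i(1-a_i)}{\pi}} .
\]
\end{theorem}

\section{Proof of the results for the density estimator $\widetilde f_{n,m}$}\label{sec:proofs.f}

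Write $P_{\bb{k}}:=P_{\bb{k},m-1}(\bb{x})$. Let $\bb{Y}:=(\bb{\xi}+\bb{U})/m$, where $\bb{\xi}\sim\mathrm{Multinomial}(m-1,\bb{x})$ and $\bb{U}$ is uniform on $(0,1]^d$ and independent of $\bb{\xi}$. Given $\bb{\xi}=\bb{k}$, the point $\bb{Y}$ is uniform on $C_{\bb{k}}$, so the conditional mean of $f(\bb{Y})$ is $f_{\bb{k}}:=m^d\int_{C_{\bb{k}}}f$.

The estimator is the average of $n$ independent copies of $m^d\sum_{\bb{k}}P_{\bb{k}}\ind_{\{\bb{X}_1\in C_{\bb{k}}\}}$. Since the cells are disjoint,
\begin{equation}\label{eq:mean.var}
\EE\widetilde f_{n,m}(\bb{x})=\EE f(\bb{Y}),\qquad
n\Var(\widetilde f_{n,m}(\bb{x}))=m^d\sum_{\bb{k}}f_{\bb{k}}P_{\bb{k}}^2-(\EE f(\bb{Y}))^2 .
\end{equation}
The means and covariances of $\bb{\xi}$ and $\bb{U}$ give
\begin{equation}\label{eq:moments}
\EE Y_i=x_i+\frac{\frac12-x_i}{m},\qquad
\Cov(Y_i,Y_j)=\frac{(m-1)(x_i\delta_{ij}-x_ix_j)+\frac1{12}\delta_{ij}}{m^2}.
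\end{equation}
In particular, $\EE\|\bb{Y}-\bb{a}\|^2=\OO(\varepsilon^2)$.

\subsection{Proof of Theorem~\ref{thm:1}}

Let $T$ be the quadratic Taylor polynomial of $f$ at $\bb{a}$. The points of $[0,1]^d$ within distance $a_0$ of $\bb{a}$ lie in $\Sd$, so Lemma~\ref{lem:taylor} applies to $f$ with $\Omega=[0,1]^d$ and $\ell=2$. Up to $\oo(\varepsilon^2)$, which is the stated error, the bias is therefore $\EE T(\bb{Y})-T(\bb{x})$. With $\bb{\Delta}:=\bb{Y}-\bb{x}$, this is exactly
\[
\sum_i\EE[\Delta_i]\Big\{\partial_if(\bb{a})+\frac1m\sum_j\lambda_j\,\partial_{ij}f(\bb{a})\Big\}
+\frac12\sum_{i,j}\EE[\Delta_i\Delta_j]\,\partial_{ij}f(\bb{a}).
\]
By \eqref{eq:moments},
\[
\EE[\Delta_i]=\frac{\frac12-a_i}{m}-\frac{\lambda_i}{m^2},\qquad
\EE[\Delta_i\Delta_j]=\frac{a_i\delta_{ij}-a_ia_j}{m}+\OO(m^{-2}).
\]
We obtain $m^{-1}b_1+\OO(m^{-2})$, which settles the case $\JJ\ne[d]$. If $\JJ=[d]$, then \eqref{eq:moments} gives more precisely $m^2\,\EE[\Delta_i\Delta_j]=\frac14+(\lambda_i+\frac1{12})\delta_{ij}+\OO(m^{-1})$. The coefficient of $m^{-2}\partial_if(\bb{a})$ is then $-\lambda_i$, and that of $m^{-2}\partial_{ij}f(\bb{a})$ is $\frac{\lambda_j}2+\frac18+(\frac{\lambda_i}2+\frac1{24})\delta_{ij}$. These are the coefficients of $b_2$. \qed

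\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:proof.main}

There is a constant $L$ such that $|f(\bb{y})-f(\bb{a})|\le L\|\bb{y}-\bb{a}\|$ for all $\bb{y}\in[0,1]^d$. On $\Sd$, this follows from the mean value theorem. Outside $\Sd$, it holds because $f(\bb{y})=0$ and $\|\bb{y}-\bb{a}\|\ge a_0$. Hence, by \eqref{eq:max} in Lemma~\ref{lem:key},
\[
m^{r/2}\Big|\sum_{\bb{k}}(f_{\bb{k}}-f(\bb{a}))P_{\bb{k}}^2\Big|
\le\Big(m^{r/2}\max_{\bb{k}}P_{\bb{k}}\Big)\,L\,\EE\|\bb{Y}-\bb{a}\|=\OO(\varepsilon).
\]
Divide the variance formula in \eqref{eq:mean.var} by $m^{d-r/2}=m^{(d+|\JJ|)/2}$. Since $f$ is bounded and $m^{-(d+|\JJ|)/2}\le\varepsilon$, we get
\[
n\,m^{-(d+|\JJ|)/2}\,\Var(\widetilde f_{n,m}(\bb{x}))=f(\bb{a})\,m^{r/2}\sum_{\bb{k}}P_{\bb{k}}^2+\OO(\varepsilon).
\]
Now apply \eqref{eq:squares} in Lemma~\ref{lem:key}. \qed

\section{Proof of the results for the c.d.f.\ estimator $F^{\star}_{n,m}$}\label{sec:proofs.F}

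Let $m\bb{Z}$ and $m\bb{Z}'$ be independent $\mathrm{Multinomial}(m,\bb{x})$ vectors. Inequalities and minima between vectors are coordinatewise. The estimator is the average of the variables $G(\bb{X}_j)$, where $G(\bb{y}):=\PP(\bb{y}\le\bb{Z})$. Since $G(\bb{y})^2=\PP(\bb{y}\le\bb{Z}\wedge\bb{Z}')$,
\begin{equation}\label{eq:mean.var.F}
\EE F^{\star}_{n,m}(\bb{x})=\EE F(\bb{Z}),\qquad
n\Var(F^{\star}_{n,m}(\bb{x}))=\EE F(\bb{Z}\wedge\bb{Z}')-(\EE F(\bb{Z}))^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:3}}

Let $T$ be the cubic Taylor polynomial of $F$ at $\bb{a}$. By Lemma~\ref{lem:taylor} with $\Omega=\Sd$ and $\ell=3$, the bias is $\EE T(\bb{Z})-T(\bb{x})+\oo(\varepsilon^3)$.

The vector $m(\bb{Z}-\bb{x})$ is a sum of $m$ independent centered vectors, whose entries lie in $[-1,1]$ and have mean absolute value at most $2\|\bb{x}\|$. Third moments of such vectors add, so those of $\bb{Z}-\bb{x}$ are $\OO(m^{-2}\|\bb{x}\|)$. Expanding $T$ about $\bb{x}$ and using $\partial_{ij}T(\bb{x})=\partial_{ij}F(\bb{a})+\OO(m^{-1})$, we find
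\[
\EE T(\bb{Z})-T(\bb{x})=\frac1{2m}\sum_{i,j}(x_i\delta_{ij}-x_ix_j)\,\partial_{ij}F(\bb{a})+\OO(m^{-2}\|\bb{x}\|).
\]
It remains to substitute $\bb{x}=\bb{\lambda}/m$ if $\JJ=[d]$, and $\bb{x}=\bb{a}+\OO(m^{-1})$ otherwise. In the second case, all terms of order $m^{-2}$ are absorbed by $\oo(m^{-3/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:4}}

Put $\gamma_i:=\frac m2\,\EE|Z_i-Z_i'|$, so that $\EE[Z_i\wedge Z_i']=a_i+(\lambda_i-\gamma_i)/m$. We also have
\[
\EE[(Z_i\wedge Z_i'-a_i)^2]\le2\,\EE[(Z_i-a_i)^2]=\OO(\varepsilon^2).
\]
The first-order Taylor formula at $\bb{a}$ therefore gives
\[
\EE F(\bb{Z}\wedge\bb{Z}')=F(\bb{a})+\frac1m\sum_i(\lambda_i-\gamma_i)\,\partial_iF(\bb{a})+\OO(\varepsilon^2),
\qquad \EE F(\bb{Z})=F(\bb{a})+\OO(m^{-1}).
\]
If $\JJ=\emptyset$, then $\bb{a}=\bb{x}$ and $\varepsilon^2=m^{-1}$. Otherwise $F(\bb{a})=0$. In both cases, $(\EE F(\bb{Z}))^2=F(\bb{a})^2+\OO(\varepsilon^2)$, and \eqref{eq:mean.var.F} becomes
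\[
n\Var(F^{\star}_{n,m}(\bb{x}))=F(\bb{x})(1-F(\bb{x}))\ind_{\{\JJ=\emptyset\}}+\frac1m\sum_i(\lambda_i-\gamma_i)\,\partial_iF(\bb{a})+\OO(\varepsilon^2).
\]
Since $mZ_i$ and $mZ_i'$ are independent $\mathrm{Binomial}(m,x_i)$ variables, Lemma~\ref{lem:gini} evaluates each $\gamma_i$ and yields the theorem. \qed

\appendix
\section{Technical lemmas}\label{sec:lemmas}

Only the first lemma is needed for the main theorem.

\begin{lemma}[Largest weight and sum of the squared weights]\label{lem:key}
Assume \eqref{eq:x} and $a_0>0$, and write $P_{\bb{k}}:=P_{\bb{k},m-1}(\bb{x})$. Then
\begin{align}
m^{r/2}\max_{\bb{k}}P_{\bb{k}}&=\OO(1),\label{eq:max}\\
m^{r/2}\sum_{\bb{k}}P_{\bb{k}}^2&=\psi(\bb{a})\prod_{i\in\JJ}h(\lambda_i)+\OO(m^{-1})+\oo(1)\ind_{\{\JJ\ne[d]\}}.\label{eq:squares}
\end{align}
\end{lemma}

\begin{proof}
For $\bb{t}\in[-\pi,\pi]^d$, put $t_0:=0$ and $\varphi(\bb{t}):=\sum_{j=0}^dx_je^{\ii t_j}$. By the multinomial theorem, the $P_{\bb{k}}$ are the Fourier coefficients of $\varphi^{m-1}$. Since $x_0+\dots+x_d=1$,
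\[
|\varphi|^2=1-q,\qquad\text{where}\quad q:=\sum_{i,j=0}^dx_ix_j\{1-\cos(t_i-t_j)\}.
\]
Substitute $t_i=u_i$ for $i\in\JJ$ and $t_i=u_i/\sqrt m$ for $i\in\KK$, and put $u_0:=0$. The cube $[-\pi,\pi]^d$ becomes a box $D_m$, which increases to $D:=[-\pi,\pi]^{\JJ}\times\R^{\KK}$. The formula for Fourier coefficients and Parseval's identity give
\begin{equation}\label{eq:fourier}
m^{r/2}\max_{\bb{k}}P_{\bb{k}}\le\int_{D_m}(1-q)^{\frac{m-1}2}\frac{\rd\bb{u}}{(2\pi)^d},\qquad
m^{r/2}\sum_{\bb{k}}P_{\bb{k}}^2=\int_{D_m}(1-q)^{m-1}\frac{\rd\bb{u}}{(2\pi)^d}.
\end{equation}

\emph{Domination.} All terms of $q$ are nonnegative. Keep those with $i\in\KK$ and $j=0$, and use $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$. Since $x_0\to a_0>0$, there is a constant $c>0$ such that, for large $m$,
\begin{equation}\label{eq:dom}
mq\ \ge\ \frac{2x_0}{\pi^2}\sum_{i\in\KK}a_iu_i^2\ \ge\ c\sum_{i\in\KK}u_i^2\qquad\text{on }D_m .
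\end{equation}
As $0\le1-q\le e^{-q}$, both integrands in \eqref{eq:fourier} are at most $\exp(-\frac c4\sum_{i\in\KK}u_i^2)$, which is integrable on $D$. This proves \eqref{eq:max}.

\emph{Limit.} For fixed $\bb{u}\in D$ and $0\le i,j\le d$,
\begin{equation}\label{eq:terms}
m\,x_ix_j\{1-\cos(t_i-t_j)\}\longrightarrow
\begin{cases}
\frac12a_ia_j(u_i-u_j)^2, & i,j\notin\JJ,\\
\lambda_ia_j(1-\cos u_i), & i\in\JJ,\ j\notin\JJ,\\
0, & i,j\in\JJ.
\end{cases}
\end{equation}
Sum these limits, counting each mixed pair twice and using $a_0+\sum_{j\in\KK}a_j=1$. We get
\[
mq\longrightarrow Q(\bb{u}):=2\sum_{i\in\JJ}\lambda_i(1-\cos u_i)+\sum_{i,j\in\KK}(a_i\delta_{ij}-a_ia_j)u_iu_j .
\]
By dominated convergence, the second integral in \eqref{eq:fourier} tends to $(2\pi)^{-d}\int_De^{-Q}\,\rd\bb{u}$, and this integral factors. By \eqref{eq:h}, each $i\in\JJ$ contributes $h(\lambda_i)$. The matrix $\Sigma:=(a_i\delta_{ij}-a_ia_j)_{i,j\in\KK}$ is positive definite, by passing to the limit in \eqref{eq:dom}. Its determinant is $a_0\prod_{i\in\KK}a_i$: factor $a_i$ out of row $i$ and use $\det(\mathrm{Id}-\bb{y}\bb{z}^{\top})=1-\bb{z}^{\top}\bb{y}$. The coordinates in $\KK$ thus contribute the Gaussian integral $(2\pi)^{-r}\pi^{r/2}(\det\Sigma)^{-1/2}=\psi(\bb{a})$. This proves \eqref{eq:squares} for $\JJ\ne[d]$.

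If $\JJ=[d]$, then $D_m=D$ is compact and every limit in \eqref{eq:terms} holds with a uniform error $\OO(m^{-1})$. Hence $(m-1)\log(1-q)=-Q+\OO(m^{-1})$ uniformly on $D$, which gives the stated error.
\end{proof}

\begin{remark}\label{rem:rate}
The same integral shows that the $\oo(1)$ in \eqref{eq:squares}, and hence in Theorem~\ref{thm:2}, is $\OO(m^{-1/2})$ for every $\bb{\lambda}$. Indeed, the cosine is Lipschitz and $1-\cos s=s^2/2+\OO(s^4)$, so the errors in \eqref{eq:terms} are $\OO(m^{-1/2}(1+\|\bb{u}\|^4))$ on $D_m$. The numbers $1-q$ and $e^{-Q/(m-1)}$ therefore differ by $\OO(m^{-3/2}(1+\|\bb{u}\|^4))$. By \eqref{eq:dom} and its limit, both lie between $0$ and $\exp(-\frac cm\sum_{i\in\KK}u_i^2)$. By the mean value theorem, their $(m-1)$th powers differ by
\[
\OO\Big(m^{-1/2}(1+\|\bb{u}\|^4)\,e^{-\frac c2\sum_{i\in\KK}u_i^2}\Big).
\]
This integrates to $\OO(m^{-1/2})$, while $\int_{D\setminus D_m}e^{-Q}\,\rd\bb{u}$ is exponentially small.
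\end{remark}

The second lemma reduces each bias to that of a Taylor polynomial.

\begin{lemma}[Taylor remainder]\label{lem:taylor}
Let $\bb{W}$ be the vector $\bb{Y}$ of Section~\ref{sec:proofs.f} or the vector $\bb{Z}$ of Section~\ref{sec:proofs.F}, and let $\Omega\in\{\Sd,[0,1]^d\}$ contain its values. Let $g$ be bounded and measurable on $\Omega$, and let $\ell\in\{2,3\}$. Suppose that $T$ is a polynomial with $T(\bb{a})=g(\bb{a})$ and $g(\bb{y})-T(\bb{y})=\oo(\|\bb{y}-\bb{a}\|^{\ell})$ as $\bb{y}\to\bb{a}$ in $\Omega$. Then
\[
\EE g(\bb{W})-g(\bb{x})=\EE T(\bb{W})-T(\bb{x})+\oo(\varepsilon^{\ell}).
\]
\end{lemma}

\begin{proof}
The variable $m(W_i-a_i)$ differs by at most $1+\lambda_i$ from a centered binomial variable of variance $\sigma^2\le mx_i$. The fourth moment of the latter is at most $\sigma^2+3\sigma^4$. Hence $\EE\|\bb{W}-\bb{a}\|^4\le(M\varepsilon)^4$, where $M$ depends only on $d$ and $\bb{\lambda}$.

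Given $\eta>0$, the hypotheses provide a constant $C_\eta$ such that
\[
|g(\bb{y})-T(\bb{y})|\le\eta\|\bb{y}-\bb{a}\|^{\ell}+C_\eta\|\bb{y}-\bb{a}\|^4,\qquad\bb{y}\in\Omega .
\]
By Jensen's inequality, $\EE|g(\bb{W})-T(\bb{W})|\le\eta(M\varepsilon)^{\ell}+C_\eta(M\varepsilon)^4$. Since $\ell<4$ and $\eta$ is arbitrary, this expectation is $\oo(\varepsilon^{\ell})$. So is $g(\bb{x})-T(\bb{x})$, because $\|\bb{x}-\bb{a}\|\le\|\bb{\lambda}\|\varepsilon$.
\end{proof}

\begin{remark}\label{rem:uniform}
The highest derivatives of $f$ and $F$ are uniformly continuous on $\Sd$. Thus $C_\eta$ can be chosen independently of $\bb{a}$ for $g=F$, and also for $g=f$ when $a_0$ is bounded away from $0$. The errors in Theorem~\ref{thm:3} are therefore uniform in $\bb{a}$. The same holds for Theorem~\ref{thm:1} under this restriction on $a_0$, which cannot be dropped in view of Remark~\ref{rem:a0}.
\end{remark}

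The last lemma is obtained by summing the one-dimensional case of the first.

\begin{lemma}[Mean difference of two binomial variables]\label{lem:gini}
Let $\zeta$ and $\zeta'$ be independent $\mathrm{Binomial}(m,p)$ variables, and let $\gamma:=\frac12\EE|\zeta-\zeta'|$. Then
\[
\gamma=
\begin{cases}
\sqrt{m\,p(1-p)/\pi}+\oo(m^{1/2}), & \text{if $p\in(0,1)$ is fixed},\\[1mm]
\lambda e^{-2\lambda}(I_0(2\lambda)+I_1(2\lambda))+\OO(m^{-1}), & \text{if $p=\lambda/m$ with $\lambda\ge0$ fixed}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $w:=p(1-p)$. The difference $\zeta-\zeta'$ has the law of $S_m$, where $(S_N)$ is a random walk from $0$ with steps $1,-1,0$ of probabilities $w,w,1-2w$. Given $S_N$, the mean of $|S_{N+1}|-|S_N|$ is $2w$ if $S_N=0$, and is $0$ otherwise. Therefore
\[
\gamma=w\sum_{N=0}^{m-1}\PP(S_N=0).
\]
Moreover, by Parseval's identity as in \eqref{eq:fourier},
\[
\PP(S_N=0)=\sum_{k=0}^NP_{k,N}^2(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\{1-2w(1-\cos t)\}^N\,\rd t .
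\]

For fixed $p$, Lemma~\ref{lem:key} with $d=1$ and $\JJ=\emptyset$ gives $\PP(S_N=0)\sim(4\pi wN)^{-1/2}$. Summing over $N$, we get $\gamma\sim\sqrt{mw/\pi}$.

For $p=\lambda/m$, the logarithm of the integrand is $-2Np(1-\cos t)+\OO(m^{-1})$, uniformly in $t$ and $N<m$. By \eqref{eq:h}, $\PP(S_N=0)=h(Np)+\OO(m^{-1})$. Since $h$ is Lipschitz on $[0,\lambda]$,
\[
\gamma=\frac\lambda m\sum_{N=0}^{m-1}h\Big(\frac{N\lambda}m\Big)+\OO(m^{-1})=\int_0^\lambda h(s)\,\rd s+\OO(m^{-1}).
\]
The identities $I_0'=I_1$ and $(zI_1(z))'=zI_0(z)$ show that $h$ is the derivative of $s\mapsto se^{-2s}(I_0(2s)+I_1(2s))$, which vanishes at $0$.
\end{proof}

\end{document}
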